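# A SHORT PROOF THAT THRESHOLD ENSEMBLES DISCIPLINE A PATIENT SELLER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The main result of Cho and Libgober (2020) asserts that a buyer who combines single-threshold classifiers, using only ordinal data, can make the rational equilibrium strategy a patient seller's best response. We give a short proof that uses neither boosting nor weak learnability. The statement needs one correction. If only one classifier may be added per period, no algorithm can deter all deviations with a single cutoff for the discount factor. We prove the result with a cutoff that depends on the deviation. For finite supports it depends only on the number of prices, at the best possible rate. Without the limit of one classifier per period, the same proof gives a single cutoff for all deviations.

## 1. Introduction

A seller whose customers follow a statistical rule will set prices with that rule in mind. Rubinstein (1993) showed that she can screen out costly customers if their rule is a single price threshold. Cho and Libgober (2020), henceforth CL, ask whether a weighted vote among thresholds removes this opportunity. Their Proposition 6.1 says that it does: some recursive ensemble algorithm, ignorant of the exact parameters of the market, leads a patient seller to price as she would against rational buyers.

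CL establish weak learnability of thresholds, bound the exponential loss of AdaBoost, group prices into cells, and then repeat the loss analysis with estimated labels and Cramér's theorem. We use a more direct algorithm. The buyer aims to accept a price whenever his cumulative surplus there has recently been nonnegative. When the ensemble disagrees with this aim, three thresholds reverse its decision at that price and leave every other decision intact. The seller's profit can then be bounded one price at a time. Apart from elementary probability, the only outside result is Hoeffding's inequality.

We should be plain about what is proved. CL's claim is made for discount factors close to 1. Read literally, with one cutoff for all deviations and one new classifier per period, it is false for every algorithm. It becomes true when either requirement is dropped, and we prove both versions, for every compact set of parameters and all countably supported strategies. Replacing CL's algorithm is unavoidable, since a two-price strategy exploits it at every discount factor.

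Section 2 discusses earlier work, and Sections 3 and 4 set out the model. Section 5 gives the counterexample, Section 6 the theorem, and Section 7 the algorithm. The longer proofs are in the Appendix.

## 2. Literature

The market is due to Rubinstein (1993). So are the profit bound against rational buyers that Lemma 7.3 extends, and the use of decoy prices on which our counterexample builds. The machine game, the main assertion, and the idea of learning from the sign of cumulative surplus are CL's. Cho and Libgober (2021) treat general sender-receiver games with undiscounted payoffs, again through boosting and large deviations. Our corrections concern the 2020 text only. We know of no earlier proof that avoids boosting.

Several of our tools are familiar. It is well known that votes among thresholds can express any labeling of finitely many points on a line; Alon, Gonen, Hazan, and Moran (2020) give a quantitative form. Updating only after a disagreement recalls the perceptron (Rosenblatt (1958)). Giving an action the benefit of the doubt is standard in bandit problems (Lai and Robbins (1985)), although here its purpose is to deter screening. Inequality (A.2) is a crude form of Hornich's bound on mean absolute deviations, whose sharp constants are in Mattner (2003). We include the standard symmetrization proof.

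A related literature caps a strategic player's average payoff against a learner with no swap regret (Deng, Schneider, and Sivan (2019), Lin and Chen (2024)). Those caps hold up to a vanishing error, whereas the comparison here is exact and the feedback is ordinal.

## 3. Baseline Model

Quality is $\theta\in\{L,H\}$, with probabilities $\pi_L,\pi_H>0$, and the good is worth $v_\theta$ to a buyer. There are $N_i>0$ buyers of type $i\in\{1,2\}$, and $N=N_1+N_2$. Serving type $i$ costs nothing in state $L$ and $c_i$ in state $H$. The lemons condition is

$$c_1>v_H>c_2>v_L>0,\qquad D:=N_1c_1+N_2c_2-Nv_H>0 .$$

The parameter vector $\kappa$ lies in a compact set $\mathcal K$ on which these assumptions hold.

The seller commits to a strategy $\sigma$, which assigns to each state a distribution on countably many prices in $[v_L,v_H]$. For a price $p$ in the support, let $w(p)>0$ be its probability, and write

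$$q=\mathbf P(H\mid p),\qquad \mu=(1-q)v_L+qv_H-p$$

for the posterior and the expected surplus.

The *baseline strategy* $\sigma^e$ charges $v_\theta$ in state $\theta$. Type 2 buyers are rational: they buy if $\mu>0$ and decline if $\mu<0$. As in the baseline equilibrium (CL, Proposition 3.1), they buy at $v_L$ and decline at $v_H$. Other ties are broken arbitrarily. The baseline profit is $\Pi_*=\pi_LNv_L$.

## 4. The Machine Game

**4.1. Data.** Periods are numbered $t=0,1,\dots$. Type 1 buyers follow an algorithm that may depend on $\mathcal K$ but not on $\kappa$. As in CL (Sections 4.4, 7.1 and 8.1), the algorithm starts with the support $p_1,p_2,\dots$, listed in any order, and receives feedback on every listed price in every period.

At a price $p$, the valuations $V_0,V_1,\dots$ are independent draws from the posterior, so that $\mathbf P(V_k=v_H)=q$. At the start of period $t$ the algorithm learns only whether

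$$S_t(p)=\sum_{k<t}(V_k-p)$$

is positive, zero or negative. This is the sum in CL's (8.16).

**4.2. Algorithms.** The single-threshold classifiers are $\pm h_p^+$ and $\pm h_p^-$. Here $h_p^+(z)=1$ for $z\ge p$, $h_p^-(z)=1$ for $z\le p$, and each equals $-1$ elsewhere. Following CL (Section 4.6.5), $\mathcal T$ consists of the algorithms that use ordinal data and have three properties.

- *Ensemble.* The buyer accepts $p$ in period $t$ if and only if $H_t(p)=1$. Here $H_t=\operatorname{sgn}F_t$ with $\operatorname{sgn}0=1$, and $F_t=\sum_{k=0}^t\alpha_kh_k$ for weights $\alpha_k\geq0$ and single-threshold classifiers $h_k$.
- *Recursion.* The pair $(\alpha_t,h_t)$ is determined by a state, which is updated from the previous state and the newest data.
- *Efficiency.* For every $\sigma$ and $\eta>0$, there is $\rho>0$ such that for all large $t$,
$$\mathbf P\big(w\{p:H_t(p)\mu(p)<0\}>\eta\big)<e^{-\rho t}.$$

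When $\mu(p)=0$ both decisions are rational, as in CL's (3.3).

**4.3. Payoffs.** Let

$$x_1(p)=(1-\delta)\sum_{t\ge0}\delta^t\,\mathbf P(H_t(p)=1),$$

and let $x_2(p)\in\{0,1\}$ indicate a purchase by type 2. The seller's discounted profit is

$$U_\delta(\sigma)=\sum_pw(p)u(p),\qquad u(p)=x_1N_1(p-qc_1)+x_2N_2(p-qc_2).$$

Since $\sum_pw(p)(1-q(p))=\pi_L$, we have

$$U_\delta(\sigma)-\Pi_*=\sum_pw(p)e(p),\qquad e(p):=u(p)-(1-q)Nv_L. \tag{4.1}$$

## 5. Preliminary Benchmarks

This section explains the form of the theorem and is not used in its proof.

**Proposition 5.1.** *Let $N_1=N_2=1$, $v_L=1$, $c_2=2$, $v_H=12$, $c_1=24$ and $\pi_H=1/3$. Fix any $\delta<1$.*

1. *Against any algorithm in $\mathcal T$, some strategy with $2\lceil 3/(1-\delta)\rceil$ prices earns more than $\sigma^e$.*
2. *Against any algorithm whose decisions are constant on the cells of a fixed finite partition, some strategy with two prices, independent of $\delta$, earns more than $\sigma^e$.*

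*Proof.* Whatever type 1 does, $\sigma^e$ earns at most $\Pi_*=4/3$. Choose

$$11<p_1<p_1'<\dots<p_n<p_n'<12.$$

Let the seller randomize uniformly over the $p_i$ in state $H$ and over the $p_i'$ in state $L$. Type 2 buys exactly at the $p_i$, which yields more than $(11-2)/3=3$.

Now consider the profit from type 1 on a pair $\{p_i,p_i'\}$. It is at least $(11-24/3)/n>0$ if he accepts both prices, and zero if he rejects both. It is at least $(11-24)/(3n)>-5/n$ if he treats them differently.

Each threshold separates at most one pair, so $H_t$ separates at most $t+1$ pairs. Hence

$$U_\delta>3-\frac5n(1-\delta)\sum_{t\ge0}\delta^t(t+1)=3-\frac{5}{n(1-\delta)} .$$

The right side is at least $4/3$ when $n\ge3/(1-\delta)$, which proves (1). For (2), take $n=1$ with both prices in one cell. Then $U_\delta>3$. □

Part (1) refutes the literal reading of CL's Proposition 6.1. Part (2) applies to the particular algorithm in their Proposition 9.1.

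**Remark 5.2.** CL let the type of ordinal information depend on the algorithm, and their own label merges a zero sum with a positive one. We must keep the two apart. Suppose they are merged, and let $v_H$ range over an interval $I$ with the other parameters fixed. Charging $v_L$ in state $L$ and $p\in I$ in state $H$ then produces the same data for every $v_H\ge p$. The profit from type 1 is therefore some $f_\delta(p)$, uniformly bounded and independent of $v_H$. Deterring this strategy when $v_H=p'>p$ requires

$$f_\delta(p')\ge f_\delta(p)+\pi_HN_2(p-c_2).$$

This cannot hold along a sufficiently long finite increasing sequence in $I$.

## 6. Statement of the Main Result

**Theorem 6.1.** *There is $\bar\lambda>0$ such that for each $\lambda\in(0,\bar\lambda)$ there are an algorithm $\tau^\lambda\in\mathcal T$ and a constant $\gamma>0$ with the following properties for all $\kappa\in\mathcal K$.*

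1. *$U_\delta(\sigma^e)=\Pi_*$ for every $\delta$.*
2. *For every $\sigma\neq\sigma^e$, we have $U_\delta(\sigma)<\Pi_*$ for all $\delta$ sufficiently close to 1. If $\sigma$ has $G<\infty$ prices, then $\delta\ge1-\gamma/G$ suffices.*
3. *Suppose the limit of one new classifier per period is removed. Then, against a recursive and efficient variant of $\tau^\lambda$, the strategy $\sigma^e$ earns $\Pi_*$ and is the unique best response among all strategies, for every $\delta\ge1-\gamma$. The variant uses finite ensembles on finite supports, and countable ensembles with summable weights on infinite supports.*

*Proof.* See Appendix C. □

In particular, against $\tau^\lambda$ the baseline strategy beats every other strategy with at most $\gamma/(1-\delta)$ prices. By Proposition 5.1, no algorithm in $\mathcal T$ can in general improve this range by more than a constant factor.

## 7. The Algorithm

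**7.1. Description.** Fix $\lambda\in(0,1)$, and let $\bar p$ be the supremum of the support.

*Labels.* Call date $k$ *favorable* for $p$ if $S_k(p)>0$, or if $S_k(p)=0$ and $p<\bar p$. Set

$$\ell_t(p)=\begin{cases}1&\text{if some date in }[\lambda t,t]\text{ is favorable for }p,\\-1&\text{otherwise.}\end{cases}$$

*Initialization.* Set $F_0=-2h^+_{\bar p}$. Since $S_0=0$, this equals $2\ell_0$ on the support.

*Schedule.* Periods $3j-2$, $3j-1$ and $3j$ form the $j$th *visit*, which is devoted to one price. If there are $G<\infty$ prices, visit them cyclically and put $g(p)=G$. Otherwise, visit $p_i$ whenever $j$ is an odd multiple of $2^{i-1}$, and put $g(p_i)=2^i$. In either case, any $g(p)$ consecutive visits include one to $p$.

*Iteration.* On visit $j$, to price $p$, let $\ell=\ell_{3j-2}(p)$. If $H_{3j-3}(p)=\ell$, use weight zero in all three periods. Otherwise add to $F$, one per period,

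$$\ell h_p^+,\qquad 2\ell h_p^-,\qquad \ell h_p^+ .$$

This defines $\tau^\lambda$. It is a recursive ensemble algorithm. Its state consists of the date, the score $F$, the correction in progress, and the last favorable date for each price.

**7.2. Properties.** First, the ensemble reproduces the labels with a bounded delay.

**Lemma 7.1.** *For each $p$ in the support and each $t$, there is a nonrandom date $s$ with $t-3g(p)\le s\le t$ such that $H_t(p)=\ell_s(p)$.*

*Proof.* Suppose $F$ takes only the values $\pm2$ before a visit, as it does initially, and consider a correction at $p$. Away from $p$ we have $h_p^-=-h_p^+$. The cumulative changes in $F$ there are $\pm1,\mp1,0$, so no decision changes. At $p$, the value of $\ell F$ moves from $-2$ to $-1$, $1$ and $2$. Thus $F$ again takes only the values $\pm2$.

It follows that if visit $j$ is to $p$, the decision at $p$ equals $\ell_{3j-2}(p)$ from period $3j-1$ through the first period of the next visit to $p$. That period is at most $3j-2+3g(p)$. Through the first period of the first visit to $p$, which is at most $3g(p)-2$, the decision is $\ell_0(p)$. □

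Second, the labels are accurate, and they lean toward acceptance when the buyer is indifferent. The lean matters because the seller would like to find a price at which type 2 barely buys and type 1 often stays away.

**Lemma 7.2.** *Fix $p$ in the support, and let $\Delta=v_H-v_L$.*

1. *If $\mu\ne0$, then $\mathbf P(\ell_t(p)\mu<0)\le(t+1)\exp(-2\lambda t\mu^2/\Delta^2)$.*
2. *If $\mu\ge0$, $p<v_H$, $q>0$ and $t\ge1/\lambda$, then $\mathbf P(\ell_t(p)=-1)\le14\sqrt\lambda/q$.*

*Proof.* See Appendix A. □

Third, approximate accuracy is enough for an exact bound on profit.

**Lemma 7.3.** *There is $\varepsilon\in(0,1)$, depending only on $\mathcal K$, with the following property. Suppose that at a price $p$ in the support,*

$$\begin{aligned}x_1&\ge1-\varepsilon&&\text{if }\mu\ge0,\ p<v_H\text{ and }q\ge\varepsilon,\\ x_1&\le\varepsilon&&\text{if }\mu\le-\varepsilon .\end{aligned} \tag{7.1}$$

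*Then $e(p)\le-r(p)$, for a number $r(p)\ge0$ that does not depend on $x_1$ or $\delta$. Moreover, $r(p)>0$ unless $(p,q)$ is $(v_L,0)$ or $(v_H,1)$.*

*Proof.* See Appendix B. □

## 8. Conclusion

To discipline the seller, the buyer must usually reject clearly bad offers, and usually accept those that a rational buyer accepts and that carry an appreciable chance of high quality. Signs of cumulative surplus suffice for both tasks, and thresholds can implement the resulting decisions one price at a time. What limits the buyer is the speed at which he adds thresholds, relative to the number of prices the seller uses.

## Appendix A. Proof of Lemma 7.2

(1) Hoeffding's inequality (Hoeffding (1963), Theorem 2) concerns a sum of $k$ independent variables, each confined to an interval of length $\Delta$. It says that the sum deviates from its mean by at least $kz>0$ in a given direction with probability at most $\exp(-2kz^2/\Delta^2)$. Hence $\mathbf P(\mu S_k\le0)\le\exp(-2k\mu^2/\Delta^2)$. If $\ell_t(p)\mu<0$, then $\mu S_k\le0$ for some $k\in[\lambda t,t]$. Summing over $k$ gives the bound.

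(2) If $q=1$, then $S_t>0$ and $\ell_t(p)=1$. Otherwise $W_k=S_k-k\mu\le S_k$ is a mean-zero random walk. Its only positive step, $b=(1-q)\Delta$, has probability $q$. Write $z^+=\max(z,0)$ and

$$a_k=\mathbf EW_k^+=\tfrac12\mathbf E|W_k| .$$

By Jensen's inequality $a_k$ is nondecreasing, and $a_1=qb>0$.

Let $n=\lceil\lambda t\rceil$, so that $1\le n\le\min(t,2\lambda t)$. Let $T$ be the first $k\ge n$ with $W_k>0$. If $T\le t$, then $\ell_t(p)=1$ and $W_T\le W_n^++b$. If $T>t$, then $W_t\le0$. Therefore

$$W_t^+\le W_n^++b+\sum_{k=n}^t\mathbf 1\{T=k\}(W_t-W_k)^+ .$$

The increment $W_t-W_k$ is independent of $\{T=k\}$, and its positive part has mean $a_{t-k}\le a_t$. Taking expectations gives $a_t\le a_n+b+\mathbf P(T\le t)a_t$. Since $b\le a_n/q$,

$$\mathbf P(\ell_t(p)=-1)\le\mathbf P(T>t)\le\frac{2a_n}{q\,a_t}. \tag{A.1}$$

It remains to compare $a_t$ with $a_n$. Let $m=\lfloor t/n\rfloor\ge t/(2n)\ge1/(4\lambda)$. Take independent copies $Y_1,Y_1',\dots,Y_m,Y_m'$ of $W_n$ and independent uniform signs $\xi_1,\dots,\xi_m$, and put $R=\sum_i\xi_i$. We have $\mathbf ER^2=m$ and $\mathbf ER^4\le3m^2$, so Hölder's inequality gives

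$$\mathbf E|R|\ge(\mathbf ER^2)^{3/2}(\mathbf ER^4)^{-1/2}\ge\sqrt{m/3}.$$

By the symmetry of $Y_i-Y_i'$ and two applications of Jensen's inequality,

$$2\,\mathbf E\Big|\sum_iY_i\Big|\ge\mathbf E\Big|\sum_i\xi_i|Y_i-Y_i'|\Big|\ge\mathbf E|R|\;\mathbf E|Y_1-Y_1'|\ge\sqrt{m/3}\;\mathbf E|Y_1| . \tag{A.2}$$

Thus $a_t\ge a_{mn}\ge\sqrt{m/12}\,a_n\ge a_n/(7\sqrt\lambda)$. Substituting in (A.1) completes the proof. □

## Appendix B. Proof of Lemma 7.3

By compactness, we can choose $\varepsilon\in(0,1)$ so that throughout $\mathcal K$,

$$\varepsilon c_1<v_L,\qquad \varepsilon N_1c_1<D,\qquad \varepsilon N_1(1+v_H)<N_2v_L(1-v_H/c_1).$$

In each of the three cases below, $-r(p)$ is the final bound on $e(p)$.

*Case 1: type 2 buys.* Then $\mu\ge0$ and $p<v_H$. Using $p\le(1-q)v_L+qv_H$,

$$e(p)\le-qD+(1-x_1)N_1(qc_1-p).$$

If $q<\varepsilon$, the last term is nonpositive because $qc_1<v_L\le p$. If $q\ge\varepsilon$, it is at most $\varepsilon N_1qc_1$ by (7.1). Either way,

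$$e(p)\le-q(D-\varepsilon N_1c_1).$$

This is negative unless $q=0$, in which case $\mu\ge0$ forces $p=v_L$.

*Case 2: type 2 declines and $p\le qc_1$.* Then $u(p)\le0$, so

$$e(p)\le-(1-q)Nv_L.$$

This is negative unless $q=1$, in which case $\mu\le0$ forces $p=v_H$.

*Case 3: type 2 declines and $p>qc_1$.* Then $\mu\le0$ and $1-q>1-v_H/c_1$. Since $c_1>v_H$, we have $p-qc_1\le(1-q)v_L+|\mu|$. By (7.1), either $|\mu|<\varepsilon$ or $x_1\le\varepsilon$. As $|\mu|\le v_H$, it follows that $x_1|\mu|\le\varepsilon(1+v_H)$. Hence

$$e(p)\le N_1x_1|\mu|-(1-q)N_2v_L\le\varepsilon N_1(1+v_H)-N_2v_L(1-v_H/c_1)<0.\qquad\square$$

## Appendix C. Proof of Theorem 6.1

Take $\varepsilon$ from Lemma 7.3, set $\bar\lambda=(\varepsilon^2/28)^2$, and fix $\lambda\in(0,\bar\lambda)$.

*Efficiency.* Given $\sigma$ and $\eta$, choose finitely many prices with total probability above $1-\eta$. By Lemmas 7.1 and 7.2(1), the probability that $H_t(p)\mu(p)<0$ at one or more of them decays exponentially in $t$. So $\tau^\lambda\in\mathcal T$.

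*Part (1).* Under $\sigma^e$ every sum $S_t$ is zero and $\bar p=v_H$. Hence $\ell_t(v_L)=1$ and $\ell_t(v_H)=-1$ at all dates. By Lemma 7.1 the decisions are the same, and the seller's expected profit is $\Pi_*$ in every period.

*Part (2).* Choose an integer $t_0\ge1/\lambda$ such that

$$(s+1)\exp(-2\lambda s\varepsilon^2/\Delta^2)\le\varepsilon/2\qquad\text{for all }s\ge t_0\text{ and }\kappa\in\mathcal K .$$

Note also that $14\sqrt\lambda/\varepsilon\le\varepsilon/2$. Let $t\ge t_0+3g(p)$. By Lemmas 7.1 and 7.2, a price covered by the first line of (7.1) is rejected in period $t$ with probability at most $\varepsilon/2$. A price covered by the second line is accepted with probability at most $\varepsilon/2$. Each earlier period has weight at most $1-\delta$. Thus (7.1) holds at $p$, and $e(p)\le-r(p)$, whenever

$$(1-\delta)\big(t_0+3g(p)\big)\le\varepsilon/2. \tag{C.1}$$

Let $\sigma\ne\sigma^e$. Then some price in the support has $(p,q)\notin\{(v_L,0),(v_H,1)\}$, so $\sum_pw(p)r(p)>0$. Each price satisfies (C.1) for $\delta$ near 1, and $e(p)$ is bounded uniformly in $p$ and $\delta$. By (4.1) and Fatou's lemma,

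$$\limsup_{\delta\to1}\,U_\delta(\sigma)-\Pi_*\le-\sum_pw(p)r(p)<0 .$$

Now put $\gamma=\varepsilon/(2t_0+6)$. If $\sigma$ has $G$ prices and $\delta\ge1-\gamma/G$, then (C.1) holds at all of them at once. In that case (4.1) gives $U_\delta(\sigma)<\Pi_*$ directly.

*Part (3).* Keep the labels, but use the score

$$F_t=\sum_i2^{-i}\,\ell_t(p_i)\big(h^+_{p_i}+h^-_{p_i}\big).$$

Since $h_p^++h_p^-$ equals 2 at $p$ and 0 elsewhere, $H_t=\ell_t$ on the support. The arguments above therefore apply with $g\equiv0$. For $\delta\ge1-\gamma$, condition (C.1) then holds at every price of every strategy. Hence $U_\delta(\sigma)<\Pi_*=U_\delta(\sigma^e)$ for all $\sigma\ne\sigma^e$. □
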